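# Multiaccess Channel with Interacting Encoders and Security Constraints: A Tight Factor of 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**—One round of conferencing achieves the capacity region of Willems's multiaccess channel. The scheme of Awan, Zaidi and Vandendorpe for the channel with an eavesdropper keeps this protocol: an encoder forwards part of its message, together with random bits. We determine how much any other conference can gain, for discrete memoryless channels under weak secrecy. Every rate pair achievable with unlimited interaction is, after scaling by 3/4, achievable by the one-round protocol over the same links. The constant 3/4 cannot be raised, even when Encoder 2 is a helper with no message, provided that it has a link back to Encoder 1. With such a helper, two rounds always suffice. Without the return link, the largest possible gain over the forwarding protocol lies between 8/7 and 4/3. When both encoders have messages, for every $K$ there is a channel on which $K+1$ rounds are strictly better than $K$. The examples are built over large finite fields.

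**Index Terms**—Multiaccess channel, wiretap channel, conferencing, interaction, security.

## I. Introduction

A noisy channel can conceal a message without a key, if the transmitter randomizes its input. This was shown by Wyner [1], and for general discrete memoryless (DM) channels by Csiszár and Körner [2]. When there are two transmitters, the second one can contribute to the randomization by jamming [3], and randomness common to both can help further [4].

Willems [5] studied the multiaccess channel (MAC) whose encoders first hold a conference over links of finite capacity. He allowed any number of rounds and proved that one is enough: each encoder forwards a part of its message. Awan, Zaidi and Vandendorpe [6] added an eavesdropper. In their model Encoder 2 has no message and only Encoder 1 speaks. It forwards part of the message and of the binning index. Wiese and Boche [7] treated two messages and randomized conferences with many rounds. Their protocols are also non-iterative [7, Remark 3.7], and serve to create a common message and common randomness.

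In this work, we ask how far these results can be improved by a better conference. The secrecy capacity is not known in general, so we compare classes of codes directly.

The question has connections with several earlier works. Additional rounds are known to help in large interference networks [8], in communication complexity [9], in private computation [10] and in the generation of common randomness [11]. In the last three problems the parties are handed their inputs. Encoders, in contrast, may relabel their messages at will, which is why Willems needs only one round. To our knowledge, neither a separation between rounds nor a multiplicative bound on their value was known for the MAC with an eavesdropper.

***Contributions.*** We first show that on every DM channel, an arbitrary conference improves on forwarding message parts and random bits by a factor of at most $4/3$. The comparison is with the best code of any block length that uses such a conference.

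Next, we construct channels on which the factor $4/3$ is approached. They have one message and a two-way conference, and the converse holds for every one-round conference. In the one-way model of [6], a member of the same family gives a factor approaching $8/7$. We do not determine the exact worst case for that model.

Finally, we show that two rounds are always optimal with one message, whereas no fixed number of rounds is optimal for all channels with two messages.

Our tools are the strong functional representation lemma and its use for Gelfand–Pinsker coding [12], soft covering [13], universal hashing [14], and conditionally independent copies [15]. Point–line incidences are a known source of extremal examples for entropy [16]. Our last construction adapts pointer chasing [9].

Section II defines the model. Section III gives the general bound, Section IV the examples, and Section V some numerical values. Section VI concludes, and the proofs are in the appendices.

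***Notations.*** Logarithms are to base 2. We write $\mathbb F$ for the field with $q$ elements, and $\ell=\log q$. For a sequence $X^n$ and a set $O$ of positions, $X_O=(X_i)_{i\in O}$. The symbol $*$ is an erasure.

## II. Channel Model and Definitions

The channel $p(y,z|x_1,x_2)$ is memoryless with finite alphabets. The legitimate receiver observes $Y^n$ and the eavesdropper observes $Z^n$. Encoder $j$ has a uniform message $W_j\in\mathcal W_j$ and private randomness $\Xi_j$. These four variables are independent, and $W=(W_1,W_2)$.

**Definition 1.** In round $k$ of a $K$-round conference, the encoders simultaneously send
$$G_{1k}=\phi_{1k}(W_1,\Xi_1,G_2^{k-1}),\qquad G_{2k}=\phi_{2k}(W_2,\Xi_2,G_1^{k-1}),$$
from alphabets satisfying
$$\sum_k\log|\mathcal G_{1k}|\le nC_{12},\qquad \sum_k\log|\mathcal G_{2k}|\le nC_{21}.$$
Neither receiver hears the transcript $T=(G_1^K,G_2^K)$. Encoder $j$ then transmits $X_j^n=\phi_j(W_j,\Xi_j,T)$.

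**Definition 2.** A *splitting conference* has one round, in which each encoder sends a deterministic function of its message and a string of fresh fair bits.

**Definition 3.** A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has $\log|\mathcal W_j|\ge n(R_j-\epsilon)$, average error probability at most $\epsilon$, and $I(W;Z^n)\le n\epsilon$.

The achievable regions with splitting conferences, with $K$ rounds, and with no limit on the number of rounds are
$$\mathcal C_{\rm split}\subseteq\mathcal C_1\subseteq\mathcal C_2\subseteq\dots\subseteq\mathcal C_\infty .$$
The secrecy capacities $C_s^{\rm split}$, $C_s^K$ and $C_s^\infty$ are the largest $R$ such that $(R,0)$ is in the respective region. For these, $W_2$ can be absorbed into $\Xi_2$.

The model of [6] is the case $R_2=0$, $C_{21}=0$. We allow the conference to be randomized, as the achievability proof in [6] does.

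We use the standard *product property*: at every stage of a conference, $(W_1,\Xi_1)$ and $(W_2,\Xi_2)$ are independent given what has been sent. It holds because each symbol constrains only its sender's variables.

## III. Discrete Memoryless Case

The following theorem limits what any conference can achieve.

**Theorem 1.** *For every DM channel, all $C_{12},C_{21}\ge0$, and every $(R_1,R_2)\in\mathcal C_\infty$:*

*(a) $(\tfrac34R_1,\tfrac34R_2)\in\mathcal C_{\rm split}$;*

*(b) $(R_1,\tfrac34R_2)\in\mathcal C_2$ and $(\tfrac34R_1,R_2)\in\mathcal C_2$.*

*In particular, $C_s^\infty=C_s^2\le\tfrac43C_s^{\rm split}$.*

*Outline of Proof:* We run many copies of a given code and replace its transcript by one computed from shared data. Suppose the transcript reveals a fraction $\theta$ of a message. The link can then carry the whole message in a fraction $\theta$ of the copies. In the other copies, the encoder treats the transcript as a known channel state, and loses a fraction $\theta$ of its rate. The total loss is $\theta(1-\theta)\le1/4$. The remaining link capacity is enough for the randomness needed against the eavesdropper. The details are in Appendix A. ∎

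**Remark 1.** Our benchmark is the class $\mathcal C_{\rm split}$, and not the formula in [6, Theorem 2], which needs a correction as printed. For binary inputs, $Y=Z=(X_1,X_2)$ and $C_{12}=1$, that formula with uniform $V_j=X_j$ and constant $U,V$ gives equivocation 1. None of our proofs uses it.

## IV. Finite-Field Models

### A. Channel Model

Fix $d\ge1$. In the *curve channel*, Encoder 1 sends $X_1=(y,c)$, where $y=(x,v)\in\mathbb F^2$ is a point and $c\in\mathbb F^d$. This input specifies the polynomial
$$\pi_{y,c}(u)=v+\sum_{j=1}^d c_j(u^j-x^j),$$
whose graph passes through $y$. Encoder 2 sends a polynomial $X_2$ of degree at most $d$. The outputs are
$$Y=\begin{cases}y,&X_2=\pi_{y,c},\\ *,&\text{otherwise},\end{cases}\qquad Z=(\Gamma,\;c+\Gamma y),$$
where $\Gamma$ is a uniform $d\times2$ matrix, drawn afresh at each use.

Thus the point reaches the receiver only if the helper names the same curve through it. The point is hidden from the eavesdropper if the curve is random.

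### B. Upper Bound on the Secrecy Capacity

**Theorem 2.** *On the curve channel, for all $C_{12},C_{21}\ge0$,*
$$C_s^1\le \ell+\frac{C_{12}}2+\frac{2(C_{12}+2\ell)}{d+2}+\frac12\log d+8 .$$

*Proof:* See Appendix B. ∎

### C. Lower Bound on the Secrecy Capacity

Let $C_{12}=\ell$ and $C_{21}=d\ell$. Encoder 2 draws a uniform $c$ and sends it in the first round. Encoder 1, whose message is $y$, replies with the constant term of $\pi_{y,c}$. The inputs are $(y,c)$ and $\pi_{y,c}$. The receiver obtains $y$, and $Z$ is independent of $y$. Hence
$$C_s^2\ge2\ell ,\tag{1}$$
with zero error and zero leakage.

**Corollary 1.** *Over all DM channels and all $(C_{12},C_{21})$ with $C_s^\infty>0$,*
$$\sup\frac{C_s^\infty}{C_s^{\rm split}}=\sup\frac{C_s^2}{C_s^1}=\frac43 .$$

*Proof:* Theorem 1 bounds both ratios by $4/3$, and the first is at least the second. For the links above, Theorem 2 gives
$$C_s^1\le\Big(\frac32+\frac6{d+2}\Big)\ell+\frac12\log d+8 .\tag{2}$$
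Compare with (1), letting $q\to\infty$ and then $d\to\infty$. ∎

**Remark 2.** Theorem 2 holds for every $C_{21}$. The gain therefore does not come from a larger supply of common randomness. It comes from Encoder 1 seeing that randomness before it speaks.

### D. Analysis of Some Extreme Cases

*1) Case $C_{21}=0$.* This is the model of [6]. The number of rounds is now irrelevant, but splitting can still be suboptimal.

**Theorem 3.** *On the curve channel with $d=1$, $C_{12}=2\ell$ and $C_{21}=0$,*
$$C_s^1\ge2\ell,\qquad C_s^{\rm split}\le\tfrac74\ell+\tfrac52 .$$
*Hence the supremum of $C_s^\infty/C_s^{\rm split}$ over DM channels with $C_{21}=0$ and $C_s^\infty>0$ lies in $[8/7,\,4/3]$.*

*Proof:* For the lower bound, Encoder 1 draws $c$ itself and sends $\pi_{y,c}$ over the link. The upper bound is proved in Appendix C. ∎

*2) Case of two messages and many rounds.* Fix $K\ge1$, and put
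$$r=2^{K+5}(K+2),\qquad M=(K+1)r .$$
Let $a$ and $b$ be polynomials of degree less than $M$, viewed as vectors in $\mathbb F^M$. Put $f_j=a$ for even $j$ and $f_j=b$ for odd $j$. The *trace* of $(a,b,\rho)$, for $\rho\in\mathbb F$, is $(t_0,\dots,t_K)\in(\mathbb F^2)^{K+1}$, where
$$t_0=(\rho,a(\rho)),\qquad t_j=f_j(t_{j-1}),$$
and $f_j$ is applied to both coordinates.

In the *pointer channel*, the inputs are $X_1=(a,t)$ and $X_2=(b,t')$, with $t,t'\in(\mathbb F^2)^{K+1}$. Let $\rho$ be the first coordinate of $t$. The receiver gets $Y=(a,b)$ if $t$ and $t'$ both equal the trace of $(a,b,\rho)$, and $Y=*$ otherwise. The eavesdropper gets $Z=(\Gamma,\rho+\Gamma(a,b))$, where $\Gamma$ is a fresh uniform linear form on $\mathbb F^{2M}$.

**Theorem 4.** *For every $K\ge1$ and all sufficiently large $q$, the pointer channel with $C_{12}=C_{21}=(K+2)\ell$ has $(M\ell,M\ell)\in\mathcal C_{K+1}$, while every pair in $\mathcal C_K$ satisfies*
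$$R_1+R_2\le 2M\ell-2^{-K-6}\ell .$$

*Proof:* Take $a$ and $b$ as the messages, and let Encoder 1 draw a uniform $\rho$. In round $j+1$, the encoder that holds $f_j$ sends $t_j$. Each link carries at most $K+2$ field elements, and there is no error or leakage. The converse is proved in Appendix D. ∎

## V. Numerical Results

The table evaluates (1) and (2), in bits per channel use. Our bounds separate the two capacities only for large alphabets.

| $\ell$ | $d$ | $C_s^1$ at most | $C_s^2$ at least | Ratio at least |
|---|---|---|---|---|
| 64 | 30 | 118.5 | 128 | 1.08 |
| 100 | 62 | 170.4 | 200 | 1.17 |
| 1000 | 1022 | 1518.9 | 2000 | 1.31 |

## VI. Conclusion

Willems's one-round theorem fails in the presence of an eavesdropper. On DM channels, his protocol with added random bits still achieves three quarters of every achievable rate pair, and this fraction is best possible for two-way links. Two rounds suffice for a helper, and no fixed number suffices for two messages. The exact constant for the one-way link remains open.

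## Appendix A: Proof of Theorem 1

In the appendices we omit the superscript $n$, and auxiliary notation is local to each proof. We use two published results.

- *Strong functional representation* [12, Theorem 1]. For finite random variables $(A,B)$, there is a finite $U$, independent of $A$, such that $B$ is a function of $(A,U)$ and $H(B|U)\le I(A;B)+\log(I(A;B)+1)+4$.
- *Soft covering* [13]. Draw a list of $2^{mr_0}$ i.i.d. input sequences of length $m$ for a finite memoryless channel, with $r_0$ above the input–output mutual information. Send a uniformly chosen entry. The expected total variation distance between the output law given the list and the i.i.d. output law tends to zero.

If $C_{12}=C_{21}=0$ there is nothing to prove. Otherwise, take a code as in Definition 3, with any number of rounds. Put
$$H_j=H(W_j),\qquad I_j=I(W_j;T),\qquad \lambda=\log(n(C_{12}+C_{21})+1)+4 .$$
We have $I_1\le H(T|W_2,\Xi_2)\le nC_{12}$, and likewise $I_2\le nC_{21}$. The product property gives $I(W;T)=I_1+I_2$. Therefore
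$$H(T|W)\le n(C_{12}+C_{21})-I_1-I_2 .\tag{3}$$

***A new way to generate the code's variables.*** For (a), let $\theta_j=I_j/H_j$, with $\theta_j=0$ if $H_j=0$. For the first pair in (b), change $\theta_1$ to 1. The second pair follows by symmetry.

Let $P_j$ equal $W_j$ with probability $\theta_j$ and $*$ otherwise, the two choices being independent of everything else. With $P=(P_1,P_2)$, the product property gives
$$I(P;T)=\theta_1I_1+\theta_2I_2,\qquad I(P_1;T|P_2)=\theta_1I_1 .$$

Apply strong functional representation to $(P_1,T)$, separately for each value of $P_2$. This gives $\Omega$, independent of $P$, with
$$T=\tau(P,\Omega),\qquad H(T|P_2,\Omega)\le\theta_1I_1+\lambda .\tag{4}$$
Apply it also to $(T,W_j)$. This gives $U_j$, independent of $T$, and a function $g_j$ with $W_j=g_j(T,U_j)$ and $H(W_j|U_j)\le I_j+\lambda$.

Now draw $P_1,P_2,U_1,U_2,\Omega$ independently from their marginals, and put $V_j=(P_j,U_j)$ and $V=(V_1,V_2)$. Define, in this order:

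1. $T=\tau(P,\Omega)$.
2. $W_j=P_j$ if $P_j\ne*$, and $W_j=g_j(T,U_j)$ otherwise.
3. $X_j$, drawn from $p(x_j|w_j,t)$ with fresh private randomness.

By the product property, $(P,W,T,X_1,X_2,Y,Z)$ has its original law. Moreover, $(V,\Omega)\leftrightarrow(W,T)\leftrightarrow(Y,Z)$ is a Markov chain.

***Bounds on the rates.*** Given $P_j=*$, the transcript has its marginal law and is independent of $U_j$. Hence
$$I(V_j;W_j)\ge H_j-(1-\theta_j)I_j-\lambda .\tag{5}$$
Here $(1-\theta_j)I_j=\theta_j(1-\theta_j)H_j\le H_j/4$ when $\theta_j=I_j/H_j$, and this term vanishes when $\theta_j=1$. Also,
$$I(V_j;Y)\ge I(V_j;W_j)-H(W_j|Y).\tag{6}$$

***Bounds on the leakage.*** Since $W$ is a function of $(V,T)$,
$$I(V;W,T)=I(P;T)+H(W|T)=\sum_j\big[H_j-(1-\theta_j)I_j\big].$$
Since $V_1$ and $V_2$ are independent, $I(V;W)\ge\sum_jI(V_j;W_j)$. With (5), this gives $I(V;T|W)\le2\lambda$. The Markov chain and $I(W;Z)\le n\epsilon$ now give
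$$I(V;Z)\le I(W;Z)+I(V;T|W)\le n\epsilon+2\lambda,\tag{7}$$
$$I(\Omega;V,Z)=I(\Omega;Z|V)\le I(W,T;Z)\le n\epsilon+H(T|W).\tag{8}$$

***Random coding.*** Use $m$ copies of this construction. Give Encoder $j$ an i.i.d. codebook of sequences $V_j^m$, of any rate below $I(V_j;Y)$ per copy. Draw also a list $\mathcal L$ of i.i.d. sequences $\Omega^m$, of rate $r_0=I(\Omega;V,Z)+1$. The entry used is selected by fair bits, sent in the first round over either link.

In case (a), Encoder $j$ describes $P_j^m$ with $m(H(P_j)+1)\le m(I_j+2)$ bits. Both encoders then compute $T^m$. This is a splitting conference.

In case (b), Encoder 2 describes $P_2^m$ in the first round. Encoder 1 computes $T^m$ and, in the second round, describes it given $(P_2^m,\Omega^m)$. By (4), $m(I_1+\lambda+1)$ bits suffice.

In both cases, Encoder $j$ produces its input from $(V_j^m,T^m)$. Averaged over the codebooks and the list, the descriptions fail with probability tending to zero as $m\to\infty$.

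***Error and equivocation analysis.*** First suppose that the descriptions never fail. Averaged over the random code, $(V_j^m,Y^m)$ is i.i.d. and the wrong codewords are independent of $Y^m$. Joint typicality therefore decodes each message with vanishing error.

By soft covering for the channel $\Omega\to(V,Z)$, and continuity of entropy, the average leakage is at most
$$I(V^m;Z^m|\mathcal L)\le mI(V;Z)+o(m).$$
By Fano's inequality, the failures of the descriptions add only $o(m)$ to this. By (7) and Markov's inequality, some fixed code has vanishing error and leakage at most $2(\epsilon+2\lambda/n)+o(1)$ per channel use.

***Link constraints.*** A link of capacity zero has $I_j=0$, so $P_j$ is constant and needs no description. In case (b) we may assume $C_{12}>0$, since a one-way conference needs only one round.

Put the fair bits on the links of positive capacity. By (3), (8) and the bounds on $I_j$, they can be divided so that each such link exceeds its budget by at most $m(n\epsilon+2\lambda+4)$ bits. Appending a fraction $O(\epsilon+\lambda/n)$ of idle channel uses absorbs the excess.

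Finally let $n\to\infty$ and $\epsilon\to0$. Then $\lambda/n\to0$, and $H(W_j|Y)/n\to0$ by Fano's inequality. The rates follow from (5) and (6). ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *Let $\xi_i=(y_i,c_i)\in\mathbb F^k\times\mathbb F^d$, $1\le i\le n$, and a set $O$ of positions have any joint law. Let $\Gamma_1,\dots,\Gamma_n$ be i.i.d. uniform $d\times k$ matrices independent of them. Put $Z_i=(\Gamma_i,c_i+\Gamma_iy_i)$ and $\delta=k/(k+d)$. Then*
$$H(\xi_O|O,Z)\le\delta H(\xi_O|O)+n .$$

*Proof:* Consider one letter $\xi$ with law $p$, and put $N=q^{k+d}$. Two distinct inputs give the same output with probability at most $q^{-d}=N^{\delta-1}$. By Jensen's inequality,
$$H(\xi|Z)\le\mathbb E\log\Big(1+\frac{N^{\delta-1}}{p(\xi)}\Big)\le\delta H(\xi)+\mathbb E\log\big(1+(Np(\xi))^{\delta-1}\big).$$
The last term is at most 1, by concavity and $\mathbb E[1/(Np(\xi))]\le1$. Apply this bound to each position in $O$, conditionally on $O$ and on the earlier inputs in $O$, and sum. ∎

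Consider a one-round code for the curve channel, and put $\delta=2/(d+2)$. Let $A=G_{11}$, and let $S=X_2^n$ be the helper's sequence of curves. Since $S$ is a function of $(A,\Xi_2)$, and $\Xi_2$ is independent of $(W,A)$,
$$I(W;S|A)=0 .\tag{9}$$
This is the only use of the restriction to one round.

Draw $S'$ from the law of $S$ given $(A,Y)$, with fresh randomness. Define
$$J=\{i:Y_i\ne*\},\qquad O=\{i\in J:S_i=S_i'\},\qquad E=(J,O,Y_O),\qquad \kappa=\mathbb E|O| .$$
For $i\in J$, both $S_i$ and $S_i'$ pass through $Y_i$. The joint law of $(A,Y,E,S,S')$ is symmetric in $S$ and $S'$.

***a) The eavesdropper nearly knows $E$.*** Let $L_i=S_i$ if $S_i=S_i'$, and $L_i=*$ otherwise. Given $(A,Y)$, if $S_i$ has law $p$, then $L_i=s$ with probability $p(s)^2$. Since $-u\log u\le0.54$ on $[0,1]$,
$$H(L_i|A,Y)\le 2(0.54)+0.54<2 .$$
The pair $(Y,L^n)$ determines $O$ and $X_{1,O}$. Hence
$$H(X_{1,O}|O)\le H(A,Y)+2n\le n(C_{12}+2\ell+3).$$
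The pair $(X_1^n,O)$ is independent of the matrices $\Gamma_i$, so Lemma 1 applies. Using $3\delta\le2$,
$$H(E|Z)\le 2n+H(X_{1,O}|O,Z)\le n\big[\delta(C_{12}+2\ell)+5\big].\tag{10}$$

***b) Outside $O$, a curve reveals half of the point.*** Two distinct curves meet in at most $d$ points, so $H(Y|S,S',E)\le n\log d$. Also $I(S;S'|A,Y,E)\le H(O)\le n$, because $S$ and $S'$ are independent given $(A,Y)$.

The chain rule gives
$$I(Y;S,S'|A,E)\le I(Y;S|A,E)+I(Y;S'|A,E)+I(S;S'|A,Y,E).$$
By symmetry, this yields
$$2H(Y|A,E,S)\le H(Y|A,E)+n\log(2d).$$
Put $\alpha=I(Y;A|E)\le nC_{12}$. Then $H(Y|A,E)\le2\ell(n-\kappa)-\alpha$. A curve has $q$ points, so $H(E|S)\le2n+\ell\kappa$. The terms in $\kappa$ cancel, and we obtain
$$H(Y|A,S)\le H(E|S)+H(Y|A,E,S)\le n\ell-\frac\alpha2+2n+\frac n2\log(2d).\tag{11}$$

***c) Bound on the rate.*** We have
$$H(W)\le I(W;E)+I(W;A|E)+H(W|A).$$
The three terms satisfy
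$$\begin{aligned}I(W;E)&\le I(W;Z)+H(E|Z),\\ I(W;A|E)&\le\alpha+H(W|Y),\\ H(W|A)&=H(W|A,S)\le H(Y|A,S)+H(W|Y),\end{aligned}$$
where the equality is (9). Insert (10) and (11), use $\alpha\le nC_{12}$, and divide by $n$. The terms $I(W;Z)/n$ and $H(W|Y)/n$ vanish in the limit, and the theorem follows. ∎

## Appendix C: Proof of Theorem 3

Consider a code of rate $R$ with a splitting conference. The eavesdropper's output does not depend on $\Xi_2$. We may therefore fix $\Xi_2$ at a value that does not increase the error probability.

Let $A$ be the forwarded function of $W$, and let $S=X_2^n$. Then $S$ is a function of $A$ and the fair bits. Hence (9) holds, and $H(A,S)\le2n\ell$. Define $S'$, $J$, $O$ and $\kappa$ as in Appendix B. We omit the terms $H(W|Y)$ and $I(W;Z)$, which vanish after division by $n$.

Lemma 1, with $\delta=2/3$ and the set $J$, gives
$$nR\le H(Y|Z)\le n+H(X_{1,J}|J,Z)\le2n+\tfrac23H(Y,S_J).$$
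Since $A$ is a function of $W$, we have $H(A,Y)\le n(2\ell+1)$. Therefore
$$H(Y|A,S)+H(S_J|A,Y)\ge 2H(Y,S_J)-H(A,S)-H(A,Y)\ge n(3R-4\ell-7).\tag{12}$$

We now bound the left side from above. There are $q$ lines of the form $\pi_{y,c}$ through a point, so
$$H(S_J|A,Y)=H(S_J|A,Y,S')\le n+\ell(n-\kappa).$$
Two distinct lines meet in at most one point, so $H(Y|S,S')\le n+\ell\kappa$. By the construction of $S'$ and by (9),
$$I(Y;S'|A,S)\le I(Y;S'|A)=I(Y;S|A)\le H(Y|W)\le n(2\ell+1-R).$$
Adding these three bounds shows that the left side of (12) is at most $n(3\ell+3-R)$. Thus $4R\le7\ell+10$. ∎

## Appendix D: Proof of Theorem 4

The first step is a lemma. It says that points on the graph of a nearly uniform polynomial are either predictable or informative about the polynomial.

**Lemma 2.** *Let $f$ be a random $n$-tuple of polynomials of degree less than $M$. Let $E$ list $k$ points on the graph of each of them, where $rk\le M$. Then, for any finite random variable $U$,*
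$$H(E|U)\le2I(f;E|U)+\frac{nM\ell-H(f|U)}r+nk\log M .$$

*Proof:* Take $r$ copies $E^1,\dots,E^r$ of $E$, conditionally independent given $(f,U)$. At each position, count the distinct abscissas among all the copies. Let $\nu$ be the expected sum of these counts.

Given $f$, the copies are specified by the distinct abscissas and by the pattern of coincidences. There are at most $M^{rk}$ patterns per position. Hence
$$rH(E|f,U)\le\ell\nu+nrk\log M .$$
The distinct abscissas impose independent linear conditions on $f$. Hence $H(f|E^1,\dots,E^r,U)\le\ell(nM-\nu)$. By conditional independence,
$$rI(f;E|U)\ge I(f;E^1,\dots,E^r|U)\ge H(f|U)-nM\ell+\ell\nu .$$
Eliminate $\nu$, and use $H(E|U)=I(f;E|U)+H(E|f,U)$. ∎

Consider a $K$-round code with $H(W|Y)\le n$ and $I(W;Z)\le n$. Write $H(W)=n(2M\ell-\Delta)$ and $\eta=n(\Delta+5)$. From now on $a,b,f_j,\rho,t,t'$ denote length-$n$ sequences. Let $F=(a,b)$, and let $t^*$ be the sequence of traces of $(a,b,\rho)$.

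***a) Consequences of a high rate.*** Let $\mu$ be the expected number of erasures. From $H(W)\le2n+2M\ell(n-\mu)$ we get $2M\ell\mu\le n(\Delta+2)$. In particular, $\Delta\ge-2$.

The output $Y$ is determined by $F$ and the erasure pattern. Therefore
$$H(W|F)\le2n,\qquad H(F)\ge2nM\ell-\eta,\qquad H(F|W)\le\eta .\tag{13}$$

The sequences $t$, $t'$ and $t^*$ agree at all unerased positions. Also, $t$ and $t'$ are independent given $T$. Hence
$$H(t^*|T)\le H(t|T,t')+H(t^*|t)\le2\big(n+(2K+2)\ell\mu\big)\le2\eta .\tag{14}$$

***b) Consequence of secrecy.*** Lemma 1, with $k=2M$ and $d=1$, gives
$$H(W)-n\le H(W|F)+H(F,\rho|Z)\le3n+\frac{2M}{2M+1}H(F,\rho).$$
Thus $H(F,\rho)\ge2nM\ell+n\ell-2n(\Delta+4)$. By (13), $H(\rho|W,F)\ge n\ell-2\eta$.

Draw $\tilde T$ from the law of $T$ given $(W,F)$, with fresh randomness. Then
$$H(\rho|\tilde T)\ge H(\rho|W,F)\ge n\ell-2\eta .\tag{15}$$
This copy will compensate for the encoders' freedom to relabel their messages.

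***c) Ordering the conference.*** Let symbols with round index $0$ or $K+1$ be empty. For $0\le j\le K$, put
$$B_j=\begin{cases}(G_{2,j},G_{2,j+1}),&j\text{ even},\\ (G_{1,j},G_{1,j+1}),&j\text{ odd}.\end{cases}$$
Together these blocks form $T$. Each $B_j$ can be computed by its sender from its own variables and the earlier blocks. Its sender is the encoder that does *not* transmit $f_j$.

Put $U_j=(\tilde T,B_0,\dots,B_{j-1})$ for $0\le j\le K+1$. We claim that
$$I(f_j;B_j|U_j)\le2\eta .\tag{16}$$

Let $o$ be the encoder that transmits $f_j$. The triples $(W,F,\tilde T)$ and $(W,F,T)$ have the same law. The product property and (13) therefore give
$$H(f_j|W_o,\tilde T)=H(f_j|W_o,T)=H(f_j|W,T)\le\eta .$$

Next, let $Q$ be the law of $(W,\tilde T,T)$ when the conference is run twice on the same messages, with independent private randomness. Under $Q$, the product property makes $B_j$ and $W_o$ independent given $U_j$. A conditional mutual information is at most the divergence from any law under which the corresponding conditional independence holds. Hence
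$$I(W_o;B_j|U_j)\le D(P_{W\tilde TT}\|Q)=I(T;\tilde T|W)\le H(F|W)\le\eta .$$
Adding the last two bounds proves (16).

***d) Backward induction.*** Let $E_j=(t_0^*,\dots,t_j^*)$. At each position, $E_j$ is a list of $j+1$ points on the graph of $f_j$. Indeed, each of $(t^*_{j-1},t^*_j)$, $(t^*_{j-3},t^*_{j-2})$, and so on, gives two points. When $j$ is even, $t_0^*$ gives one more.

Put $e_j=H(E_j|U_j)$ for $j\le K$, and $e_{K+1}=H(E_K|U_{K+1})$. By (16),
$$I(f_j;E_j|U_j)\le I(f_j;B_j|U_j)+H(E_j|U_{j+1})\le2\eta+e_{j+1}.$$
By (13) and the link constraints,
$$nM\ell-H(f_j|U_j)\le\eta+H(T,\tilde T)\le\eta+4n(K+2)\ell .$$
Lemma 2 now gives $e_j\le2e_{j+1}+\gamma$, where
$$\gamma=5\eta+2^{-K-3}n\ell+n(K+1)\log M .$$

By (14), $e_{K+1}\le\gamma$. Iterating gives $e_0+\gamma\le2^{K+2}\gamma$. By (15), $e_0+\gamma\ge n\ell$. Combining the two,
$$5\Delta\ge2^{-K-3}\ell-25-(K+1)\log M .$$
Since $M$ depends only on $K$, this gives $\Delta\ge2^{-K-6}\ell$ for all sufficiently large $q$. ∎

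## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] F. Li and J. Chen, "Adding common randomness can remove the secrecy constraints in communication networks," arXiv:1907.04599.

[5] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[6] Z. H. Awan, A. Zaidi, and L. Vandendorpe, "Multiaccess channel with partially cooperating encoders and security constraints," *IEEE Trans. Inf. Forensics Security*, vol. 8, 2013; arXiv:1205.6852.

[7] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557.

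[8] M. Wigger, R. Timo, and S. Shamai, "Conferencing in Wyner's asymmetric interference network: Effect of number of rounds," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[10] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, vol. 5, 1992.

[11] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," in *Proc. SODA*, 2020.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[13] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

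[16] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
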